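# The Price of Decoupled Rate Control in Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several users with finite buffers and Poisson arrivals share a Markov fading channel, and the long-run cost is holding cost plus convex transmission energy. The index scheme of Borkar, Kasbekar, Pattathil and Shetty is decoupled: the number of packets that a user sends is computed from its own parameters and state. We bound the loss of every rule of this kind. Let each user offer a menu of at most $s$ batch sizes computed in this way, and let a fully informed central scheduler choose the user and the menu entry. If all buffers are at most $M$, the best worst-case ratio to the optimal cost lies between $M^{c/s}/20$ and $1+(20M^3)^{1/s}$, where $c>0$ is an absolute constant. The lower bound uses two users, two-state channels and a specially chosen convex energy function. For the energy function $2^z-1$ and i.i.d. two-state channels, a single offer still loses a factor $\Omega(\log M/\log\log M)$. In both settings, $\Theta(\log M)$ offers are necessary and sufficient for a fixed ratio of three or more. The upper bound holds for any number of users, but its scheduler is not claimed to be efficient.

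## I. Introduction

A base station that serves several users makes two decisions in every slot: who transmits, and how many packets are sent. Large batches shorten the queues but are expensive in energy, particularly over a poor channel. The joint problem is a Markov decision process whose size is exponential in the number of users, so practical schemes split it into one small problem per user.

Borkar, Kasbekar, Pattathil and Shetty [1] select the user by a Whittle index [2]. They observe that the batch size must also be computed user by user if the savings are to be kept, and they propose a heuristic for it [1, Eq. (21)]. The analysis of this heuristic is left open in their conclusions. In this paper we ask how good *any* such rule can be.

To isolate the batch size, we give the selection to a scheduler that knows all parameters and states. We also let each user offer $s$ batch sizes instead of one. Write $\Gamma(M,s)$ for the best worst-case ratio to the optimal cost when all buffers are at most $M$. Our main result is

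$$
\frac{M^{c/s}}{20}\;\le\;\Gamma(M,s)\;\le\;1+(20M^3)^{1/s}. \tag{1}
$$

The case $s=1$ contains the scheme of [1] and both baselines simulated there. No change of index or of batch formula can therefore bring the worst-case ratio of a decoupled scheme below a fixed power of $M$.

The lower bound in (1) uses a specially chosen convex energy function. We prove a second bound for the function $2^z-1$ simulated in [1], with two users and i.i.d. two-state channels. There the ratio for $s=1$ is $\Omega(\log M/\log\log M)$, and a bounded ratio requires $s=\Omega(\log M)$. Together with (1), this shows that $\log_2\log_2 M\pm O(1)$ bits of rate information per grant are necessary and sufficient for a fixed ratio of three or more.

These are worst-case results. The examples have channel values that differ by very large factors, so they do not conflict with the simulations in [1].

We turn to earlier work. The single-user tradeoff between energy and delay was studied in [3], and the structure of its optimal policies in [4]. Neely [5] obtained the asymptotic multiuser tradeoff for a fixed system. In the scheme of [6], users compute rates locally and the base station picks the largest. Those users learn from their whole history, which our lower bounds do not cover. For a single processor without fading, a speed that depends only on the backlog is within a constant factor of optimal for every power function [7]. Our examples show that the analogous statement fails on a shared fading channel.

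Whittle's policy is known to be arbitrarily poor on suitably designed bandits [8], [9]. Those examples concern one selection rule, whereas ours hold for all selection rules. The closest question that we know of is the price of local power control in the SINR model [10], which concerns schedule length for static links and has no queues or fading. Testing one algorithm against environments that it cannot tell apart is also the method of Neely's bound on convergence time [11]. The extra difficulty here is that the scheduler knows the environment and can signal it to a user by steering that user's backlog. Our tools (coupling, geometric rounding, quadratic drift and level crossing) are standard. To our knowledge, neither bound in (1) has appeared before.

Section II gives the model. Section III proves the upper bound. Section IV constructs and analyzes a family of two-user systems, and Section V derives the lower bounds from it. Section VI concludes.

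## II. Model, Problem Formulation and Background

We use the model of [1], but none of its structural results. Each of $L$ users has a *type*, consisting of:

- a Poisson arrival rate $\Lambda>0$, a buffer size $M$ and a holding cost $C>0$;
- a convex increasing energy function $f$ with $f(0)=0$;
- an irreducible, stochastically monotone Markov chain $\mu_t$ on a finite set of positive numbers, where larger values mean a worse channel.

All arrival and channel processes are independent. In slot $t$, a user with backlog $X_t$ sends $Z_t\le X_t$ packets and pays $CX_t+\mu_tf(Z_t)$. At most one user has $Z_t>0$. With $A_{t+1}$ new arrivals,

$$
Y_t=X_t-Z_t,\qquad X_{t+1}=(Y_t+A_{t+1})\wedge M .
$$

The cost of a causal policy is the upper limit of its expected total cost per slot, starting from empty buffers. The least such cost is $J^*>0$.

A *decoupled rule of width $s$* assigns to each type and each local state $(x,\mu)$ a *menu* of at most $s$ batch sizes in $\{0,\dots,x\}$. The menu may be random, drawn afresh in each slot from a law determined by the type and $(x,\mu)$. The rule may also depend on $L$ and on the user's label.

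A causal policy is *compatible* with the rule if, in every slot, it either idles or sends a batch from the menu of one user. It may use all types, states and menus, and the entire past. We define

$$
\Gamma(M,s)=\inf_{\text{rules of width }s}\ \ \sup_{\text{systems with buffers}\,\le M}\ \frac{\inf\{\text{cost of a compatible policy}\}}{J^*}.
$$

Width $2^b$ covers a grant that carries $b$ bits of rate information. It also covers $b$ bits of advice about the other users, or $b$ bits of local memory, since the menu can list one batch for each value of these bits.

## III. A Decoupled Rule with Geometric Energy Levels

For a given user, put $\bar\Lambda=\min(\Lambda,1)$ and $e_0=C/\bar\Lambda$. We show that only transmission energies between $e_0$ and $20M^3e_0$ need to be distinguished, whoever the other users are.

### A. The Relevant Range of Energies

**Lemma III.1.** *Every system has an optimal policy under which each transmission of each user costs at most $20M^3e_0$ in energy, where $M$ and $e_0$ belong to that user.*

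*Proof.* Let $V_\alpha$ be the optimal $\alpha$-discounted cost of the whole system. Take two states that differ only in the backlog of one user, with values $x$ and $\hat x$. We claim that

$$
V_\alpha(\hat x)\le V_\alpha(x)+20M^3e_0. \tag{2}
$$

Run an optimal policy from $x$. A second system starts from $\hat x$, has the same channels and the same arrivals to the other users, and copies all decisions, truncating a batch to the available backlog when necessary. The arrivals to the distinguished user in the two systems are independent until the first time $\tau$ at which $\hat X\le X$, and identical afterwards. This is an admissible randomized policy for the second system, which can simulate the first.

The second system never spends more energy than the first, and $\hat X\le X$ persists after $\tau$. Its extra cost is therefore at most $CM\,\mathbb E\tau$.

Divide time into blocks of $n=\lceil4M^2/\Lambda\rceil$ slots. Let $S$ be the first system's arrivals to this user in a block, minus the second's. Before $\tau$, the two systems send the same batches and the first does not overflow. Hence $S\ge M$ forces $\tau$ to occur by the end of the block.

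By Stirling's bound at the mode, every atom of a Poisson law with mean $\lambda\ge4$ is at most $1/(2\sqrt\lambda)$. So every atom of $S$ is at most $1/(4M)$, and $\mathbb P(|S|<M)\le1/2$. By symmetry, $\mathbb P(S\ge M)\ge1/4$. Thus $\mathbb E\tau\le4n\le20M^2/\bar\Lambda$, which proves (2).

By (2), a transmission that costs more than $20M^3e_0$ is strictly worse than idling, so no stationary $\alpha$-optimal policy uses one. A finite decision process has a stationary policy that is $\alpha$-optimal for all $\alpha$ close to one, and that policy is average-cost optimal [12]. ∎

**Lemma III.2.** *Under any causal policy, for each user and each $T$,*

$$
\sum_{t\le T}\mathbb P(Z_t\ge1,\ X_t\ge2)\le\bar\Lambda\sum_{t\le T}\mathbb EX_t .
$$

*Proof.* This is immediate for $\Lambda\ge1$. Let $\Lambda<1$ and follow the quantity $(\text{backlog}-1)^+$. It starts at zero and falls by at least one at each transmission counted on the left.

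The arrivals $A_t$ raise it in expectation by at most $\Lambda$ if $Y_{t-1}\ge1$. If $Y_{t-1}=0$, they raise it in expectation by at most

$$
\mathbb E(A_t-1)^+=\Lambda-1+e^{-\Lambda}\le\Lambda(1-e^{-\Lambda}).
$$

In both cases the bound equals $\Lambda\,\mathbb P(X_t\ge1\mid Y_{t-1})$. Summing over $t$ gives the claim. ∎

### B. The Upper Bound

Give each user the energy levels $e_m=e_0\theta^m$, $1\le m\le s$, where $\theta=(20M^3)^{1/s}$. At backlog one, its menu is $\{1\}$. At backlog $x\ge2$, its menu consists of

$$
z_m(x,\mu)=\max\{z\le x:\ \mu f(z)\le e_m\},\qquad 1\le m\le s. \tag{3}
$$

This rule is deterministic and decoupled.

**Theorem III.1.** *In every system with buffers at most $M$, some policy compatible with this rule has cost at most $\big(1+(20M^3)^{1/s}\big)J^*$.*

*Proof.* Run the policy of Lemma III.1 in a virtual system with the same arrivals and channels. We maintain the property that no real backlog exceeds its virtual counterpart.

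Suppose that the virtual system sends $z\ge1$ packets of some user at energy $e$. Let $x$ be that user's real backlog. If $x\le1$, send $x$ packets, at energy at most $e$. Otherwise choose the least $m\ge1$ with $e\le e_m$, which exists by Lemma III.1, and send $z_m(x,\mu)$. This is at least $\min(z,x)$ packets, so the property is preserved. The energy is at most $e_m\le\theta(e+e_0)$, and the virtual backlog in this case is at least two.

By Lemma III.2, the terms $\theta e_0$ add up to at most $\theta$ times the user's virtual holding cost. Its real energy is therefore at most $\theta$ times its total virtual cost. Its real holding cost is at most the virtual one. Summing over users completes the proof. ∎

## IV. A Family of Two-User Systems

We pair one *test user* with $k$ different *partners*. Partner $j$ leaves the test user a small ration of the slots in which the partner's own channel is good. The ration is slightly too small for the test user's traffic. The remainder must be sent in slots where both channels are bad, in batches of about $n_j$ packets. Smaller batches do not carry it, and larger ones cost too much. The optimal cost is nevertheless bounded uniformly in $j$.

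### A. The Construction

The data are integers $\rho\ge2$, $R\ge4$ and $1\le n_1<\dots<n_k\le R$, real numbers $D\ge1$ and $\varphi\in(0,1)$, and an energy function $f$ with $f(z)\ge z$ on the integers. Put

$$
\delta_0=\frac1{100\rho n_k^2},\qquad \delta_j=\frac{\delta_0}{1+f(n_j)},\qquad \zeta=\frac{\delta_k}{100\rho}.
$$

The **test user** has arrival rate $1$, holding cost $1/R$, buffer $M_1=\lceil2\rho R/\zeta^2\rceil$ and energy function $f$. Its channel has a good state $G$ and a faded state $F$, with values

$$
\mu_G=\frac1{1+f(R)},\qquad \mu_F=\frac1{\varphi\delta_0}.
$$

The channel moves from $F$ to $G$ with probability $1/D$, and from $G$ to $F$ with probability $\gamma=\varphi/(D(1-\varphi))$. The stationary probability of $F$ is then $\varphi$. We require

$$
D(1-\varphi)\ge1,\quad \varphi\ge1/\rho,\quad \varphi D\le R,\quad R(1-\varphi)\ge2,\quad R(1-\gamma)\le n_k, \tag{4}
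$$

$$
z\le(1+\zeta)R+(\zeta/\rho)\,\mu_Gf(z)\qquad\text{for all integers }z\ge0. \tag{5}
$$

The first condition in (4) gives $\gamma\le\varphi\le1-1/D$, so the channel is stochastically monotone. We also have $D\le\rho R$ and $\zeta\le\varphi\delta_j/100$ for all $j$.

To define **partner $j$**, put

$$
m_j=(1-\varphi)R+\varphi n_j,\qquad u_j=\frac{1-\delta_j(m_j-\varphi/10)}R,
$$

$$
\eta=\zeta/R,\qquad K=\lceil\rho/\eta\rceil,\qquad N=\lceil4M_1/\eta\rceil .
$$

By (4), $m_j\le2n_k$, so $0<u_j\le1/4$. The partner has energy function $2^z-1$ and parameters

$$
\Lambda'=K(1-\delta_j-u_j-\eta),\qquad C'=\frac{\eta}{6KN},\qquad M_2=\left\lceil\frac{2\rho}{C'\eta^2}\right\rceil .
$$

Its channel is i.i.d. With probability $1-\delta_j$ the value is $2^{-K}$, and we call the slot *contested*. With probability $\delta_j$ the value is $1$, and we call the slot *free*.

*System $j$* consists of the test user and partner $j$. Primes mark the partner's variables. The definitions give

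$$
\max(M_1,M_2)=O\big((\rho R/\zeta)^7\big). \tag{6}
$$

### B. Long-Run Averages

Fix a causal policy of cost at most $\rho$. Average, over the first $T$ slots, the joint law of the state, menus, action, next arrivals and next state. Take a limit along a subsequence and denote it by $\mathbb P$. A superscript $+$ marks next-slot variables, and $F$ and $G$ refer to the test user's current channel.

Under $\mathbb P$, the current and next states have the same law, and the mean cost is at most $\rho$. Arrivals and channel transitions keep their prescribed conditional laws. Whether the slot is free is independent of the test user's backlog, channel and menu. These properties hold up to a vanishing error in the averages, and hence exactly in the limit. For a stationary policy, $\mathbb P$ is its stationary law.

**Lemma IV.1.**

*(a) For a policy of cost at most $\rho$, $\mathbb EZ\ge1-\zeta$ and $\mathbb EZ'\ge\Lambda'-K\eta$.*

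*(b) For any policy and any function $v(x)=(x-b)^+$ with $b\ge0$,*

$$
\mathbb E[v(X)\mid F]\le D+\mathbb E[v(X)\mid G].
$$

*Proof.* (a) The mean batch of a user equals its arrival rate minus its mean loss. The loss is at most $A\,\mathbf 1\{X^+=M\}$, and $\mathbb P(X=M)\le\rho/(CM)$. By Cauchy–Schwarz, the mean loss is at most $\sqrt{\mathbb EA^2\,\rho/(CM)}$. Now use $\mathbb EA^2=2$ for the test user and $\mathbb EA'^2\le2K^2$ for the partner.

(b) We have $v(X^+)\le v(X)+A$ and $\gamma(1-\varphi)=\varphi/D$. Splitting the event that the next channel state is $F$ according to the current state gives

$$
\mathbb E[v(X)\mid F]\le\Big(1-\frac1D\Big)\big(\mathbb E[v(X)\mid F]+1\big)+\frac1D\big(\mathbb E[v(X)\mid G]+1\big).
$$

Rearranging proves the claim. ∎

### C. The Optimal Cost Is Bounded

**Lemma IV.2.** *In each system $j$, $J^*\le10$.*

*Proof.* Let $b_t=R$ when the test user's channel is $G$, and $b_t=n_j$ when it is $F$. Use the following stationary policy.

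- In a free slot, the test user sends $\min(b_t,X_t)$ packets.
- In a contested slot, the test user sends $R$ packets if its channel is $G$ and $X_t\ge2R$. Otherwise the partner sends $\min(K,X'_t)$ packets.

*Energy.* The test user spends less than $1$ per slot in state $G$. Its mean expenditure in state $F$ is at most $\varphi\delta_j\mu_Ff(n_j)<1$. The partner spends less than $1$ per slot. The total is at most $3$.

*The test user's backlog.* Put $V=(X-2R)^+$, $a=\mathbb E[V\mid G]$ and $\kappa=R(1-\varphi)\ge2$. The next value of $V$ is at most $(V-R\mathbf 1_G)^++A$. Squaring and using stationarity gives

$$
2\kappa a\le\kappa R+2\,\mathbb EV+2 .
$$

Lemma IV.1(b) gives $\mathbb EV\le a+\varphi D\le a+R$. Since $2\kappa-2\ge\kappa$, it follows that $a\le2R+1$. Hence $\mathbb EX\le2R+\mathbb EV\le6R$, and the holding cost is at most $6$.

*The test user's share of contested slots.* Start from any state just after the transmission in slot $0$. Let $U$ be the number of contested slots that the test user takes among slots $1,\dots,N$.

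By (4), the conditional mean of $b_t$ given the previous slots is at most $2n_k$. The second eigenvalue of the channel lies in $[0,1-1/D]$, so

$$
\sum_{t=1}^N\mathbb Eb_t\ge Nm_j-RD .
$$

Consider the quantity $(R-\text{backlog})^+$. When it is positive, the next arrivals reduce it by at least one with probability $1-e^{-1}$. It rises only through transmissions in free slots, by at most $2n_k\delta_j$ per slot in expectation. Therefore

$$
\sum_{t=1}^N\mathbb P(Y_{t-1}<R)\le1.6\,(R+2n_k\delta_jN).
$$

A free slot with $Y_{t-1}\ge R$ carries the full batch $b_t$. The expected number of packets sent in free slots is thus at least

$$
\delta_j\big(Nm_j-RD-3.2\,n_kR-6.4\,n_k^2\delta_jN\big)\ \ge\ \delta_jN(m_j-\varphi/10)-R(D+1).
$$

The test user sends at most $M_1+N$ packets in expectation, and each contested transmission carries exactly $R$. Consequently

$$
\mathbb EU\le u_jN+M_1/R+D+1\le u_jN+2M_1. \tag{7}
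$$

*The partner's backlog.* Over these $N$ slots, let $B$ be the number of arrivals to the partner, and let $S\le N$ be the number of contested slots left to it. By (7) and the choice of $N$,

$$
\mathbb E(B-KS)\le K(2M_1-\eta N)\le-\eta KN/2 .
$$

Also $\mathbb EB^2\le2K^2N^2$. Write $y=Y'_0$. If $y\ge KN$, each of the $S$ slots carries $K$ packets, so $Y'_N\le y+B-KS$. If $y<KN$, we use $Y'_N\le y+B$. In both cases

$$
\mathbb E(Y'_N)^2-y^2\le5K^2N^2-\eta KNy .
$$

In stationarity this gives $\mathbb EY'\le5KN/\eta$, and so $\mathbb EX'\le6KN/\eta$. The partner's holding cost is at most $1$. The total cost is at most $3+6+1$. ∎

This policy is itself a priority policy with local rate tables. The only table entry of the test user that depends on the partner is $n_j$.

### D. A Cheap Policy Must Use the Right Batch Size

**Lemma IV.3.** *In system $j$, every policy of cost at most $\rho$ satisfies*

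$$
\mathbb E[Z\mid\text{free},F]\ge n_j-\tfrac14,\qquad
\mathbb E[f(Z)\mid\text{free},F]\le\rho\,(1+f(n_j)),\qquad
\mathbb E[Z\mid F]\le\tfrac1{100}.
$$

*Proof.* The energy spent in state $F$ is at most $\rho$, so $\mathbb E[f(Z)\mid F]\le\rho\delta_0$. This gives the last two inequalities, because a slot is free with probability $\delta_j$ independently of $F$, and $f(z)\ge z$.

Let $p$ be the probability that a slot is contested and the partner transmits in it. For integers $z\ge0$ we have $z\le K+2^{-K}(2^z-1)$ and $z\le2^z-1$. Applying these in contested and free slots respectively gives $\mathbb EZ'\le Kp+\rho$. By Lemma IV.1(a),

$$
p\ge1-\delta_j-u_j-3\eta .
$$

So the test user transmits in contested slots with frequency at most $u_j+3\eta$.

Free slots in state $G$ have frequency $\delta_j(1-\varphi)$, and

$$
R\big(u_j+3\eta+\delta_j(1-\varphi)\big)=1-\delta_j\varphi\big(n_j-\tfrac1{10}\big)+3\zeta\le2 .
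$$

Apply (5) to the test user's transmissions in these two kinds of slots, noting that $\mu_G\le\mu_F$. Together they carry at most $1-\delta_j\varphi(n_j-\frac1{10})+6\zeta$ packets per slot.

Since $\mathbb EZ\ge1-\zeta$, the free slots in state $F$ carry at least $\delta_j\varphi(n_j-\frac1{10})-7\zeta$. Divide by their frequency $\delta_j\varphi$ and use $\zeta\le\delta_j\varphi/100$. ∎

### E. The Backlog Cannot Identify the Partner

A rule could place the batch $n_j$ at certain backlogs and rely on the scheduler to keep the queue there. But during a fade the backlog drifts upward for about $D$ slots, so each $n_j$ must occupy a set of backlogs of size proportional to $D$.

**Lemma IV.4.** *Let $W_1,\dots,W_k$ be disjoint sets of positive integers, and fix a decoupled rule of width $s$. Suppose that each system $j$ has a compatible policy of cost at most $\rho$ with*

$$
\mathbb P(Z\in W_j\mid\text{free},F)\ge\tfrac12 .
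$$

*Then $k\le40s\,(1+2\rho R/D)$.*

*Proof.* Let $q_j(x)$ be the probability that the test user's menu in state $(x,F)$ meets $W_j$. These functions are the same in all $k$ systems. They satisfy $q_j(0)=0$ and $\sum_jq_j(x)\le s$.

Fix $j$. The backlog, channel and menu of the test user are independent of whether the slot is free, so $\mathbb E[q_j(X)\mid F]\ge1/2$.

Put $H=D+2\rho R$. We have $\mathbb EX\le\rho R$. If $\varphi\ge1/2$, this gives $\mathbb E[X\mid F]\le2\rho R$. Otherwise it gives $\mathbb E[X\mid G]\le2\rho R$, and Lemma IV.1(b) applies. In both cases $\mathbb E[X\mid F]\le H$.

Let $q(x)=q_j(x)\mathbf 1\{x\le8H\}$, and note that $8H<M_1$. By Markov's inequality and $\mathbb P(Z>0\mid F)\le1/100$,

$$
\mathbb E[q(Y)\mid F]\ge\tfrac12-\tfrac18-\tfrac1{100}. \tag{8}
$$

For $x<M_1$, stationarity gives

$$
\begin{aligned}
\mathbb P(X>x\mid F)&\ge(1-1/D)\,\mathbb P(X^+>x\mid F)\\
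&\ge\mathbb P(Y>x\mid F)+(1-e^{-1})\,\mathbb P(Y=x\mid F)-1/D .
\end{aligned}
$$

Hence

$$
(1-e^{-1})\,\mathbb P(Y=x\mid F)\le1/D+\mathbb P(Y\le x<X\mid F).
$$

Multiply by $q(x)$ and sum over $x$. The last terms contribute at most $\mathbb E[Z\mid F]\le1/100$. With (8), we obtain

$$
\sum_{1\le x\le8H}q_j(x)\ge D/5 .
$$

Summing over $j$ gives $kD/5\le8Hs$. ∎

## V. Lower Bounds

### A. Convex Energy Functions

**Theorem V.1.** *There is an absolute constant $c_1$ with the following property. For all integers $s\ge1$ and $\rho\ge2$ and every decoupled rule of width $s$, there is a two-user system, with two-state stochastically monotone channels, convex energy functions and buffers at most $\rho^{c_1s}$, in which $J^*\le10$ and every compatible policy costs more than $\rho$.*

*Consequently $\Gamma(M,s)\ge M^{c/s}/20$, with $c=1/c_1$.*

*Proof.* Take

$$
k=R=120s+1,\qquad n_j=j,\qquad D=\rho R,\qquad \varphi=1/\rho,\qquad g=8\rho+1 .
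$$

Set $f(z)=g^z-1$ for $z\le k$. This determines $\zeta$. Beyond $k$, continue $f$ linearly with slope $g^k\rho/\zeta$. This slope is at least $g^{k+1}$ and exceeds the derivative at $k$, so $f$ is convex.

The conditions (4) hold by substitution. Condition (5) holds because $(\zeta/\rho)\mu_Gf(z)\ge z-k$ for $z>k$. Also

$$
\rho R/\zeta=10^4\rho^3k^3g^k=\rho^{O(s)},
$$

so (6) gives the stated bound on the buffers. Lemma IV.2 gives $J^*\le10$.

Consider a policy of cost at most $\rho$ in system $j$, and condition on a free slot in state $F$. By convexity, $f(z)\ge(z-j)^+g^j(g-1)$ for integers $z$. Lemma IV.3 then gives

$$
\mathbb E(Z-j)^+\le\frac{\rho}{g-1}=\frac18,\qquad \mathbb E|Z-j|=2\,\mathbb E(Z-j)^+-\mathbb E(Z-j)\le\frac12 .
$$

Thus $Z=j$ with conditional probability at least $1/2$.

If every system $j$ had a compatible policy of cost at most $\rho$, Lemma IV.4 with $W_j=\{j\}$ would give $k\le120s$. This is a contradiction.

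For the last assertion, take $\rho=\lfloor M^{c/s}\rfloor$ when this is at least two. Otherwise the assertion follows from $\Gamma(M,s)\ge1$. ∎

Theorems III.1 and V.1 together prove (1).

### B. Exponential Energy and I.I.D. Fading

**Theorem V.2.** *There is an absolute constant $c_2$ with the following property. For all integers $s\ge1$ and $\rho\ge2$ and every decoupled rule of width $s$, there is a two-user system, with i.i.d. two-state channels, energy function $2^z-1$ for both users and buffers at most $2^{c_2s\rho\log_2\rho}$, in which $J^*\le10$ and every compatible policy costs more than $\rho$.*

*Proof.* Take $f(z)=2^z-1$ and

$$
\ell=\log_2(\rho+2),\qquad w=\lceil4\ell\rceil+1,\qquad k=180\rho s+1,\qquad n_j=2wj .
$$

These determine $\zeta$. Put $R=\lceil\rho/\zeta^2\rceil$, $D=R/2$ and $\varphi=1-2/R$. Then $\gamma=\varphi=1-1/D$, so the test user's channel is i.i.d. Also $R\ge n_k$, and (4) holds.

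To check (5), let $h=\lceil\log_2(\rho/\zeta)\rceil$, so that $h\le\rho/\zeta\le\zeta R$. For $z>R+h$,

$$
z-R-h\le2^{z-R-h}-1\le2^{-h}\mu_Gf(z)\le(\zeta/\rho)\,\mu_Gf(z).
$$

Since $n_k=O(s\rho\log\rho)$ and $1/\zeta=10^4\rho^2n_k^2\,2^{n_k}$, the bound on the buffers follows from (6). Lemma IV.2 gives $J^*\le10$.

Consider a policy of cost at most $\rho$ in system $j$, and condition on a free slot in state $F$. Lemma IV.3 gives $\mathbb E\,2^{Z-n_j}\le\rho+1$, and hence $\mathbb E\,2^{(Z-n_j)^+}\le\rho+2$. By Jensen's inequality, $\mathbb E(Z-n_j)^+\le\ell$. The first bound of Lemma IV.3 now yields

$$
\mathbb E|Z-n_j|\le2\ell+\tfrac14\le w/2 .
$$

So $Z$ lies in $W_j=\{z:|z-n_j|<w\}$ with conditional probability at least $1/2$. These are disjoint sets of positive integers.

If every system $j$ had a compatible policy of cost at most $\rho$, Lemma IV.4 would give $k\le40s(1+4\rho)\le180\rho s$. This is a contradiction. ∎

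**Corollary V.1.** *Consider either all systems with buffers at most $M$, or only those with two users, i.i.d. two-state channels and energy function $2^z-1$. As $M\to\infty$:*

1. *Every decoupled rule of width one has worst-case ratio $\Omega(\log M/\log\log M)$.*
2. *For each fixed $r\ge3$, the least width that guarantees ratio at most $r$ is $\Theta(\log M)$, with constants depending on $r$.*

*Proof.* For the first statement, take $s=1$ and the largest $\rho$ that Theorem V.2 permits for buffers at most $M$.

For the second, Theorem V.2 with $\rho=\lfloor10r\rfloor+1$ excludes every $s\le\log_2M/(c_2\rho\log_2\rho)$. Theorem III.1 gives ratio at most $3$ with $s=\lceil\log_2(20M^3)\rceil$. ∎

## VI. Conclusions

The decoupling of batch sizes used in [1] has a cost that no choice of index can remove. Over all convex energy functions, the best ratio with $s$ offers per user is $M^{\Theta(1/s)}$ up to constant factors. A logarithmic number of offers is necessary and sufficient for a fixed ratio of three or more, already for exponential energy and i.i.d. fading.

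Three questions remain open. We have not determined the constant in the exponent of (1). For the function $2^z-1$ with one offer, our bounds leave a gap between $\log M/\log\log M$ and $M^3$. Finally, the scheduler in Theorem III.1 follows an optimal policy of the joint system, and we do not know whether an efficiently computable index can achieve a comparable ratio with the same menus.

## References

[1] V. S. Borkar, G. S. Kasbekar, S. Pattathil and P. Y. Shetty, "Opportunistic scheduling as restless bandits," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 4, pp. 1952–1961, 2018. Equation numbers refer to arXiv:1706.09778.

[2] P. Whittle, "Restless bandits: activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[4] M. Agarwal, V. S. Borkar and A. Karandikar, "Structural properties of optimal transmission policies over a randomly varying channel," *IEEE Trans. Autom. Control*, vol. 53, no. 6, 2008.

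[5] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, 2007.

[6] N. Salodkar, A. Karandikar and V. S. Borkar, "A stable online algorithm for energy-efficient multiuser scheduling," *IEEE Trans. Mobile Comput.*, vol. 9, no. 10, 2010.

[7] N. Bansal, H.-L. Chan and K. Pruhs, "Speed scaling with an arbitrary power function," in *Proc. ACM-SIAM SODA*, 2009.

[8] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, no. 1, 2010.

[9] A. Ghosh, D. Nagaraj, M. Jain and M. Tambe, "Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits," arXiv:2211.00112.

[10] M. M. Halldórsson and T. Tonoyan, "The price of local power control in wireless scheduling," arXiv:1502.05279.

[11] M. J. Neely, "A converse result on convergence time for opportunistic wireless scheduling," arXiv:2001.01031.

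[12] D. Blackwell, "Discrete dynamic programming," *Ann. Math. Statist.*, vol. 33, no. 2, 1962.
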